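# The Price of Unifying Accelerated Gradient Methods without the Strong Convexity Parameter: From a Bernstein-Type Inequality to an Optimal Momentum Schedule

Claude

*Autonomous unpublished manuscript*

## Abstract

Kim and Yang joined Nesterov's methods for convex and strongly convex objectives into one family whose coefficients vary continuously with the strong convexity parameter $\mu$. Running a member of this family still requires $\mu$. We determine what a single set of coefficients can achieve when it must serve many values of $\mu$ at once.

Suppose that $\mu$ is known only up to a factor $K$, and consider all fixed-step methods, of arbitrary memory, that do not diverge exponentially on the class. For ill-conditioned objectives whose gradient is directionally differentiable at the minimizer, the optimal linear convergence exponent is divided by exactly
$$\Pi(K)=\frac2\pi\Big(\operatorname{arcosh}\sqrt K+\sqrt K\arcsin\frac1{\sqrt K}\Big).$$
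A momentum method whose friction follows a hyperbolic secant attains this value. The same formula gives the optimal worst-case exponent over all smooth strongly convex functions within a factor $3/2$. With no information about $\mu\ge0$, the rate $N^{-2}e^{-\varphi(N\sqrt\mu)}$ is attainable if and only if $\int_1^\infty\varphi(u)u^{-2}\,du<\infty$. In particular, no $\mu$-independent coefficients reproduce the guarantee of the unified method. The main tool is a new Bernstein-type inequality for first-order methods, whose sharp constant $\sqrt2$ comes from the matrix-tree theorem.

**Keywords:** convex optimization, first-order methods, Nesterov acceleration, lower bounds

## 1. Introduction

Our subject is the minimization of a convex function $f:\mathbb R^d\to\mathbb R$ that has a Lipschitz continuous gradient and a minimizer $x^*$. We scale $f$ so that the Lipschitz constant is $1$. The strong convexity parameter $\mu\in[0,1)$ is then the inverse condition number.

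**Unified acceleration.** Nesterov's accelerated gradient method (NAG) is usually presented in two forms, one for $\mu=0$ and one for $\mu>0$. Kim and Yang (2023) asked why the two cases have to be treated separately. They constructed the *unified NAG*, whose guarantee implies
$$f(x_N)-f(x^*)\le \frac{C}{N^2}\,e^{-N\sqrt\mu/2}\,\|x_0-x^*\|^2\qquad\text{for every }\mu\ge0. \tag{1}$$
They describe a method by its *difference matrix*, which lists the coefficients applied to past gradients, and by the *differential kernel*, its continuous-time limit.

### 1.1 The remaining dependence on the strong convexity parameter

The unified NAG removes the discontinuity at $\mu=0$, but its difference matrix still depends on $\mu$. This leaves two questions.

> **Question I.** If we only know that $\mu\in[\mu_1,\mu_2]$, how much speed must a difference matrix give up, and which matrix gives up the least?

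> **Question II.** Which guarantees of the form (1) can one difference matrix satisfy for all $\mu\ge0$ together?

Quadratic objectives alone cannot settle Question I. On quadratics the optimal exponent is about $2\sqrt\mu$, and the heavy-ball method attains it. That method can fail to converge on other smooth strongly convex functions. We therefore need to know how stability on the whole class limits speed on quadratics.

### 1.2 Contributions

- We prove a Bernstein-type inequality for every fixed-step scheme with a worst-case bound on smooth convex functions (Theorem 1). It leads to a *sum rule*: a weighted integral, over all curvatures, of the progress made in $N$ steps is at most about $\sqrt2\pi N$ (Theorem 2).
- We answer Question I in the ill-conditioned limit, uniformly in $K=\mu_2/\mu_1$ (Theorem 3). The answer is exact for *regular* objectives, a class containing all twice differentiable, piecewise quadratic and semialgebraic ones. An explicit restart-free momentum schedule attains it.
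- The case $K=1$ shows that the exponent $\sqrt{2\mu}$ of Van Scoy and Lessard (2025) is optimal to leading order among all stable fixed-step methods.
- We answer Question II by a necessary and sufficient integral criterion (Theorem 6).

| Information on $\mu$ | Objectives | Optimal exponent for small $\mu$ | Source |
|---|---|---|---|
| exact | worst case | $\sqrt\mu$ | known |
| exact | regular | $\sqrt{2\mu}$ | optimality: Theorem 3 |
| within a factor $K$ | regular | $\sqrt{2\mu}/\Pi(K)$ | Theorem 3 |
| within a factor $K$ | worst case | between $\frac23$ and $1$ times $\sqrt{2\mu}/\Pi(K)$ | Theorem 3 |

*Table 1. Exponents $r$ in $\|x_N-x^*\|\approx e^{-rN}$ for stable fixed-step methods.*

We do not determine the exact constant in the last row.

### 1.3 Related work

**Known parameter.** The triple momentum method (Van Scoy et al., 2018) has worst-case exponent $-\log(1-\sqrt\mu)$, which Drori and Taylor (2022) proved optimal. Drori (2026) found the exact finite-horizon risk in function value. Grimmer et al. (2026) proved exact fixed-step lower bounds for $\mu=0$.

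For twice continuously differentiable objectives, Van Scoy and Lessard (2025) gave a globally convergent method with exponent about $\sqrt{2\mu}$. The failure of the heavy-ball method (Polyak, 1964) outside quadratics was studied by Lessard et al. (2016), Goujaud et al. (2023) and Hernanz (2026). Those negative results concern one recursion, whereas Theorem 1 covers all difference matrices.

**Unknown parameter.** Arjevani and Shamir (2016) studied methods whose coefficients do not depend on $\mu$. They state that such methods cannot have complexity $\tilde O(\mu^{-\alpha}\log(1/\varepsilon))$ with $\alpha<1$. We do not use that statement, and Theorem 6 shows that the loss can be confined to iterated logarithms of $1/\varepsilon$.

Restart grids and schedules give accelerated rates up to logarithmic factors (Roulet and d'Aspremont, 2020; Fercoq and Qu, 2020). The construction in Theorem 6 reweights this idea, which goes back to Luby et al. (1993). Methods that adjust their coefficients to observed data (Lan et al., 2023; Cavalcanti et al., 2025; Kuruzov et al., 2026) are not subject to our lower bounds.

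**Techniques.** The duality step in Theorem 1 comes from performance estimation (Drori and Teboulle, 2014; Taylor et al., 2017). Factoring the resulting multiplier into triangular parts follows absolute stability theory (Zames and Falb, 1968; Willems and Brockett, 1968). The integral in Theorem 6 is the one in Ingham's (1934) theorem on the decay of Fourier transforms.

## 2. Preliminaries

### 2.1 Convex analysis

Let $\mathcal F_\mu$ be the class of $\mu$-strongly convex functions, in any finite dimension, that have a $1$-Lipschitz gradient and a minimizer.

**Interpolation.** Let $f\in\mathcal F_\mu$ with $x^*=0$ and $f(0)=0$, and let $0\le m\le\mu$. Put
$$y^+=y-\nabla f(y),\qquad s(y)=\nabla f(y)-my^+,\qquad \psi(y)=f(y)-\tfrac12\|\nabla f(y)\|^2-\tfrac m2\|y^+\|^2.$$
Since $f\in\mathcal F_{m/(1+m)}$, the interpolation inequality of Taylor et al. (2017, Theorem 4) applies. It rearranges to
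$$\psi(\tilde y)\ge\psi(y)+\langle s(y),\tilde y^+-y^+\rangle\qquad\text{for all }y,\tilde y. \tag{2}$$
Taking $y=0$ gives $\psi\ge0$. Taking $\tilde y=0$ gives $\langle s(y),y^+\rangle\ge\psi(y)$.

A finite family of pairs $(x_j,g_j)$ is *cyclically monotone* if $\sum\langle g_j,x_j-x_i\rangle\ge0$ whenever the sum runs over the edges $j\to i$ of a directed cycle. In that case some closed convex function has $g_j$ as a subgradient at $x_j$ for every $j$ (Rockafellar, 1970, Theorem 24.8). Its Moreau envelope $\tilde f$ is convex, has a $1$-Lipschitz gradient, and satisfies
$$\nabla\tilde f(x_j+g_j)=g_j. \tag{3}$$

**Regular objectives.** We call $f$ *regular* if $\lim_{t\downarrow0}\nabla f(x^*+tv)/t$ exists for every $v$. We call $f$ *homogeneous* if $f(tv)=t^2f(v)$ for all $t\ge0$.

For regular $f\in\mathcal F_\mu$, the maps $v\mapsto\nabla f(x^*+tv)/t$ are $1$-Lipschitz, so they converge locally uniformly. Hence there is a homogeneous $\bar f\in\mathcal F_\mu$ with
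$$\nabla f(x^*+v)=\nabla\bar f(v)+o(\|v\|). \tag{4}$$

### 2.2 Fixed-step methods and their exponents

An $N$-step *fixed-step scheme* with difference matrix $(h_{ij})$ starts from $y_0=x_0$ and computes
$$y_{i+1}=y_i-\sum_{j=0}^ih_{ij}\nabla f(y_j),\qquad i=0,\dots,N-1.$$
Its last point is the output, denoted $x_N$. A *fixed-step method* is a choice of one scheme for each $N$. The schemes for different $N$ need not be related.

On $f(x)=\lambda x^2/2$ we have $x_N=p_N(\lambda)x_0$. The *residual polynomial* $p_N$ has degree at most $N$, and $p_N(0)=1$. Define
$$W_N(\mu)=\sup_{f\in\mathcal F_\mu,\ x_0\ne x^*}\frac{\|x_N-x^*\|}{\|x_0-x^*\|},\qquad r_{\rm wc}(\mu)=\liminf_{N\to\infty}\frac1N\log\frac1{W_N(\mu)},$$
$$r_{\rm reg}(\mu)=\inf_{\text{regular }f\in\mathcal F_\mu,\ x_0}\ \liminf_{N\to\infty}\frac1N\log\frac1{\|x_N-x^*\|}.$$
Then $r_{\rm wc}\le r_{\rm reg}$. The method is *stable at $\mu$* if $r_{\rm wc}(\mu)\ge0$, meaning that its worst-case error does not grow exponentially.

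### 2.3 Two classical facts

**Matrix-tree theorem** (Tutte, 1948). Give each ordered pair $j\to i$ of distinct vertices in $\{*,1,\dots,N\}$ a weight $\lambda_{ji}\ge0$. The *reduced Laplacian* is the $N\times N$ matrix with $\Lambda_{jj}=\sum_{i\ne j}\lambda_{ji}$ and $\Lambda_{ji}=-\lambda_{ji}$, where the sum includes $i=*$. Then
$$\det\Lambda=\sum_{\mathcal T}\ \prod_{(j\to i)\in\mathcal T}\lambda_{ji}, \tag{5}$$
where $\mathcal T$ runs over the spanning trees, with every edge oriented toward $*$.

**Arcsine law** (Saff and Totik, 1997, Chapter I). If $\varrho$ is the arcsine distribution of a compact interval, then $z\mapsto\int\log|v-z|\,d\varrho(v)$ is constant on the interval and larger elsewhere in $\mathbb C$.

## 3. A Bernstein-Type Inequality and a Sum Rule

It is convenient to allow arbitrary coefficients on the initial point. Consider the linear scheme
$$y_k=c_kw-\sum_{j=1}^{k-1}b_{kj}\nabla\tilde f(y_j),\qquad k=1,\dots,N+1, \tag{6}$$
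with real coefficients. Let $p$ be the polynomial for which $y_{N+1}=p(\xi)w$ when $\nabla\tilde f(y)=\xi y$.

**Theorem 1.** *Suppose that $\|y_{N+1}\|\le M\|w\|$ for every $w$ and every $\tilde f\in\mathcal F_0$ with $\nabla\tilde f(0)=0$. Then for all $t>0$ with $t\ne1$,*
$$|1-t|^N\,\Big|p\Big(\frac{-t}{1-t}\Big)\Big|\le M\big(1+t+\sqrt{2t}\big)^N\le Me^{N\sqrt{2t}}.$$

Appendix A contains the proof. If the hypothesis is assumed only for quadratics, the classical Bernstein–Walsh inequality gives $(1+t+2\sqrt t)^N$, and Chebyshev polynomials have this growth. Non-quadratic objectives thus reduce the constant from $2$ to $\sqrt2$.

**Differential kernel interpretation.** Informally, a kernel with diagonal value $c$ amplifies a mode of small negative curvature $-t$ like $e^{N\sqrt{ct}}$. The diagonal value is $1$ for NAG, $2$ for the optimized gradient method (OGM) of Kim and Fessler (2016), and $4$ for the heavy-ball method. Theorem 1 says that no stable method exceeds the OGM value in this sense, even if it has no continuous-time limit.

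The next result converts this growth bound into a constraint on convergence.

**Theorem 2.** *Let $0<\mu\le\frac12$ and $c>0$. For every $N$-step fixed-step scheme and every $M\ge W_N(\mu)$,*
$$\int_\mu^1\log\frac{M}{|p_N(\lambda)|}\ \frac{d\lambda}{\lambda\sqrt{(\lambda-\mu)(1+\lambda/c)}}\le\pi N\Big(\sqrt2+4(\mu+c)^{1/4}\Big)+\frac{\pi\log M}{\sqrt\mu}. \tag{7}$$

Appendix B contains the proof. The integrand is nonnegative, because $\lambda x^2/2\in\mathcal F_\mu$ for $\lambda\in[\mu,1]$. Accelerated progress $\log(1/|p_N(\lambda)|)\approx N\sqrt\lambda$ contributes about $N\,d\lambda/\lambda$. Each decade of curvatures therefore uses up a fixed share of a finite budget.

## 4. The Exact Price on an Interval of Strong Convexity Parameters

Fix $0<\mu_1\le\mu_2\le\frac12$ and put $K=\mu_2/\mu_1$. Define
$$V_{\rm reg}=\sup\ \inf_{\mu\in[\mu_1,\mu_2]}\frac{r_{\rm reg}(\mu)}{\sqrt{2\mu}},\qquad V_{\rm wc}=\sup\ \inf_{\mu\in[\mu_1,\mu_2]}\frac{r_{\rm wc}(\mu)}{\sqrt{2\mu}}.$$
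Both suprema run over the fixed-step methods that are stable at $\mu_1$. These methods may depend on $\mu_1$ and $\mu_2$.

**Theorem 3.** *There is an absolute constant $C$ such that*
$$1-\sqrt{\mu_2}\le\Pi(K)\,V_{\rm reg}\le1+C\mu_2^{1/8},\qquad \tfrac23\big(1-\sqrt{\mu_2}\big)\le\Pi(K)\,V_{\rm wc}\le1+C\mu_2^{1/8}.$$

We have $\Pi(1)=1$, $\Pi(100)\approx2.54$, $\Pi(10^6)\approx5.48$, and $\Pi(K)\sim(\log K)/\pi$ as $K\to\infty$. By comparison, using the guarantee for the safe value $\mu_1$ loses a factor $\sqrt K$.

The upper bounds follow from Theorem 2 (Appendix C.1). The lower bounds come from the following method.

### 4.1 Proposed algorithm: The hyperbolic secant schedule

Starting from $x_0=y_0$, we run the two-sequence scheme
$$x_{k+1}=y_k-\nabla f(y_k),\qquad y_{k+1}=x_{k+1}+\beta_k(x_{k+1}-x_k)+\beta_k(x_{k+1}-y_k). \tag{8}$$
Put $\omega(\mu)=\sqrt{2\mu}\,e^{-\sqrt{\mu_2/2}}$ and $\omega_i=\omega(\mu_i)$, and define
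$$\tau(t)=\max\{\omega_1,\ \omega_2\operatorname{sech}t\},\qquad 0\le t\le T:=\tfrac\pi2\Pi(K). \tag{9}$$
The schedule is periodic, and one period consists of $J$ blocks of $n$ iterations. In block $j$ we use $\beta_k=e^{-2\tau(jT/J)}$.

**Damping interpretation.** For $\beta_k=e^{-2\tau}$ with small $\tau$, the scheme (8) is modeled by $\ddot X+2\tau\dot X+2\nabla f(X)=0$. This equation critically damps the mode of curvature $\tau^2/2$. The schedule (9) moves the critically damped curvature across the interval, at the speed that gives every $\mu$ the same fraction of its optimal exponent. The proofs do not use this model.

### 4.2 Convergence analysis

We first analyze a single block.

**Lemma 4.** *Let $f\in\mathcal F_\mu$ with $x^*=0$ and $f(0)=0$. Let $0<r\le\tau\le1$ satisfy $r(2\tau-r)\le2e^{-\tau}\mu$. Assume that $r\le2\tau/3$ or that $f$ is homogeneous. Then (8) with $\beta_k\equiv e^{-2\tau}$, started from any pair $(x_0,y_0)$, satisfies*
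$$\|x_k\|+\|y_k\|\le C(k+1)e^{-rk}\big(\|x_0\|+\|y_0\|\big),$$
*where $C$ is an absolute constant.*

Appendix C.2 proves the lemma with a variant of the triple momentum Lyapunov function (Cyrus et al., 2018). Averaging the block exponents over one period gives the next result, proved in Appendix C.3.

**Proposition 5.** *For every $\varepsilon\in(0,1)$ there are $J$ and $n$ such that, for all $\mu\in[\mu_1,\mu_2]$, the hyperbolic secant schedule satisfies*
$$r_{\rm reg}(\mu)\ge(1-\varepsilon)\frac{\omega(\mu)}{\Pi(K)},\qquad r_{\rm wc}(\mu)\ge\frac23(1-\varepsilon)\frac{\omega(\mu)}{\Pi(K)}.$$

The second inequality shows that the method is stable at $\mu_1$. Since $\omega(\mu)\ge(1-\sqrt{\mu_2})\sqrt{2\mu}$, the lower bounds in Theorem 3 follow.

**Recovering the case of a known parameter.** For $K=1$ the schedule is constant, and Theorem 3 gives the optimal regular exponent $(1+o(1))\sqrt{2\mu}$ as $\mu\to0$. The proof of the upper bound uses speed only on quadratics. Thus, for fixed $\delta>0$ and small $\mu$, a fixed-step method with exponent $(\sqrt2+\delta)\sqrt\mu$ on all quadratics in $\mathcal F_\mu$ cannot be stable.

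## 5. Extension to All Convex and Strongly Convex Objectives

We now give the method no information about $\mu$ and include $\mu=0$. The guarantees in this section are non-asymptotic and hold in the worst case.

**Theorem 6.** *Let $\varphi:[0,\infty)\to[0,\infty)$ be nondecreasing. The following are equivalent.*

*(a) $\displaystyle\int_1^\infty\varphi(u)\,u^{-2}\,du<\infty$.*

*(b) There are a fixed-step method and a constant $C$ such that*
$$f(x_N)-f(x^*)\le\frac{C}{N^2}\,e^{-\varphi(N\sqrt\mu)}\,\|x_0-x^*\|^2$$
*for all $N\ge1$, $\mu\in[0,1)$, $f\in\mathcal F_\mu$ and $x_0$.*

*In (b), the method can be taken to be NAG restarted at predetermined iterations.*

Appendix D contains the proof. The theorem excludes $\varphi(u)=cu$ for every $c>0$. So the dependence of the unified NAG on $\mu$ cannot be removed, even if the exponent in (1) is reduced by a constant factor.

The theorem allows $\varphi(u)=u/\log^2(e+u)$. A single sequence of coefficients therefore has rate $O(1/N^2)$ on convex objectives and, for every $\mu>0$, reduces the distance to $x^*$ by a factor $\varepsilon$ in $O\big(\mu^{-1/2}\log(1/\varepsilon)(\log\log(1/\varepsilon))^2\big)$ iterations.

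## 6. Conclusions

The sum rule (7) explains why accelerated methods with prescribed coefficients have to be told the strong convexity parameter. Progress at different curvatures draws on one budget, and stability on non-quadratic objectives limits that budget to about $\sqrt2\pi$ per step. On an interval of parameters, the hyperbolic secant schedule divides the budget optimally for regular objectives. Over all $\mu\ge0$, its finiteness gives the criterion of Theorem 6. The exact limit of $V_{\rm wc}$ for $K>1$ remains open.

## Appendix A. Proof of Theorem 1

Fix $R>M$. It suffices to prove the first inequality with $R$ in place of $M$. The second follows from $1+\sigma+\sigma^2/2\le e^\sigma$ with $\sigma=\sqrt{2t}$.

### A.1 A certificate

Treat $w,g_1,\dots,g_N$ as free vectors. Define $y_k$ by (6) with $g_j$ in place of $\nabla\tilde f(y_j)$, and put $x_k=y_k-g_k$ and $x_*=g_*=0$. The following quantities are linear in the Gram matrix $G$ of $(w,g_1,\dots,g_N)$:
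$$\ell_0(G)=\|y_{N+1}\|^2-R^2\|w\|^2,\qquad \ell_{\mathcal C}(G)=\sum_{(j\to i)\in\mathcal C}\langle g_j,x_j-x_i\rangle.$$
Here $\mathcal C$ runs over the simple directed cycles on $\{*,1,\dots,N\}$, including those of length two.

No $G\succeq0$ of trace one makes all these quantities nonnegative. Otherwise (3) would show that the vectors are a run of (6) on some $\tilde f\in\mathcal F_0$ with $\nabla\tilde f(0)=0$. Then $R\|w\|\le\|y_{N+1}\|\le M\|w\|$ forces $w=0$. By induction all $g_k$ vanish, which contradicts $\operatorname{tr}G=1$.

By the minimax theorem, some convex combination of $\ell_0$ and the $\ell_{\mathcal C}$ is negative on the compact set $\{G\succeq0:\operatorname{tr}G=1\}$. After a small perturbation all its coefficients are positive. Scale it so that $\ell_0$ has coefficient one.

Let $\lambda_{ji}>0$ be the total coefficient of the cycles containing $j\to i$, and let $\Lambda$ be the reduced Laplacian of these weights. Taking $G$ of rank one gives
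$$R^2w^2-g^\top\Lambda x\ge y_{N+1}^2\qquad\text{for all }w\in\mathbb R,\ g\in\mathbb R^N, \tag{10}$$
where $x=(x_1,\dots,x_N)^\top$.

### A.2 A determinant inequality

The weights come from a sum of cycles, so $\sum_i\lambda_{ji}=\sum_i\lambda_{ij}$ at every vertex. Hence $\Lambda+\Lambda^\top$ is the reduced Laplacian of the symmetric weights $\lambda_{ji}+\lambda_{ij}$. It is positive definite because these weights are positive. Comparing the two expansions (5) tree by tree gives
$$\det(\Lambda+\Lambda^\top)\ge\det\Lambda. \tag{11}$$

Since $\Lambda+\Lambda^\top\succ0$, all principal minors of $\Lambda$ are positive. Gaussian elimination from the last index therefore gives $\Lambda=U^\top V$, where $U$ and $V$ are lower triangular with the same positive diagonal.

The matrix $B=UV^{-1}$ is unit lower triangular. Put
$$A=B+B^\top=V^{-\top}(\Lambda+\Lambda^\top)V^{-1}.$$
Then $A\succ0$, its diagonal entries equal $2$, and $\det A\ge1$ by (11).

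Let $A_n$ be the leading $n\times n$ block of $A$. Put $a_n=(B_{n1},\dots,B_{n,n-1})^\top$ and $e_n=a_n^\top A_{n-1}^{-1}a_n\ge0$, with $e_1=0$. The Schur complements $2-e_n$ are positive and have product $\det A\ge1$. By the AM–GM inequality their sum is at least $N$, so
$$\sum_{n=1}^Ne_n\le N. \tag{12}$$

### A.3 An energy estimate

Put $\eta=Ug$ and $\zeta=Vx$, and regard $(w,\eta)$ as the free variables. The number $x_n+g_n$ depends only on $w,g_1,\dots,g_{n-1}$, and $U$ and $V$ have the same diagonal. Hence
$$\zeta_n=\alpha_n-\eta_n,$$
where $\alpha_n$ depends only on $w,\eta_1,\dots,\eta_{n-1}$. Define
$$S_n=R^2w^2-\sum_{k\le n}\eta_k\zeta_k.$$
Inequality (10) says that $S_N\ge y_{N+1}^2$. Setting $\eta_k=0$ for $k>n$ shows that $S_n\ge0$ for all inputs. In particular $S_{n-1}-\alpha_n\eta_n+\eta_n^2\ge0$ for every value of $\eta_n$, so
$$\alpha_n^2\le4S_{n-1}. \tag{13}$$

Now take the run with $w=1$ and $g_k=\frac{-t}{1-t}y_k$. On this run $g=-tx$, so $\eta=-tB\zeta$ and
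$$S_n=R^2+\tfrac t2\,\zeta_{\le n}^\top A_n\zeta_{\le n}.$$
Put $\gamma_n=a_n^\top\zeta_{<n}$. The Cauchy–Schwarz inequality for the form $A_{n-1}$ gives
$$\gamma_n^2\le2e_nS_{n-1}/t. \tag{14}$$
Solving $\eta_n=-t(\zeta_n+\gamma_n)$ together with $\zeta_n=\alpha_n-\eta_n$, we obtain
$$S_n-S_{n-1}=-\eta_n\zeta_n=\frac{t(\alpha_n+t\gamma_n)(\alpha_n+\gamma_n)}{(1-t)^2}.$$
With $\sigma_n=\sqrt{2e_nt}$, the bounds (13) and (14) yield
$$\frac{S_n}{S_{n-1}}\le1+\frac{(2+\sigma_n)(2t+\sigma_n)}{(1-t)^2}=\frac{(1+t+\sigma_n)^2}{(1-t)^2}.$$
Therefore $|1-t|^N|y_{N+1}|\le R\prod_n(1+t+\sigma_n)$. By (12) and the Cauchy–Schwarz inequality, the mean of the $\sigma_n$ is at most $\sqrt{2t}$. The AM–GM inequality bounds the product by $(1+t+\sqrt{2t})^N$. ∎

## Appendix B. Proof of Theorem 2

**Reduction to Theorem 1.** Apply the scheme to $f=\frac\mu2\|\cdot\|^2+(1-\mu)\tilde f$, where $\tilde f\in\mathcal F_0$ and $\nabla\tilde f(0)=0$. Then $f\in\mathcal F_\mu$ and $x^*=0$. The iterates have the form (6) with $w=x_0$ and $p(\xi)=p_N(\mu+(1-\mu)\xi)$. Define the polynomial
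$$P(m)=\frac{(1+m)^N}{M}\,p_N\Big(\frac{m+\mu}{1+m}\Big).$$
Theorem 1 and $p_N(0)=1$ give
$$\log|P(-t)|\le N\sqrt{2t}\quad(t>0),\qquad P(-\mu)=(1-\mu)^N/M. \tag{15}$$

**A mean value inequality.** Let $b=\mu+c$. The map $v=1/(m+\mu)$ sends $(-\infty,-b]\cup[0,\infty)$ onto $[-1/c,1/\mu]\setminus\{0\}$. The arcsine law $\varrho$ of this interval pulls back to the probability measure
$$d\nu(m)=\frac{\sqrt{\mu c}}{\pi}\,\frac{dm}{|m+\mu|\sqrt{m(m+b)}}.$$
If $m_j$ are the zeros of $P$ and $v_j=1/(m_j+\mu)$, then $P(m)/P(-\mu)=\prod_j(v-v_j)/v$. The point $0$ lies in the interval, so $\int\log|v-v_j|\,d\varrho\ge\int\log|v|\,d\varrho$ for each $j$. Consequently
$$\log|P(-\mu)|\le\int\log|P|\,d\nu. \tag{16}$$

**Two integrals.** On the negative half-line,
$$\int_{m\le-b}\sqrt{|m|}\,d\nu=\frac{\sqrt{\mu c}}\pi\int_b^\infty\frac{dt}{(t-\mu)\sqrt{t-b}}=\sqrt\mu.$$
On the positive half-line we use $c\le b$, $m+b\ge2\sqrt{mb}$ and $\int_0^\infty m^{-7/4}\log(1+m)\,dm=4\sqrt2\pi/3$. These give
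$$\int_{m\ge0}\log(1+m)\,d\nu\le\tfrac43\sqrt\mu\,b^{1/4}.$$
Also $-\log(1-\mu)\le2\mu\le2\sqrt\mu\,b^{1/4}$.

Write $\lambda=(m+\mu)/(1+m)$. Inserting these estimates and (15) into (16) gives
$$\int_{m\ge0}\log\frac M{|p_N(\lambda)|}\,d\nu\le N\sqrt\mu\,\big(\sqrt2+4b^{1/4}\big)+\log M.$$
In the variable $\lambda\in[\mu,1)$,
$$d\nu=\frac{\sqrt{\mu c}}{\pi}\,\frac{d\lambda}{\lambda\sqrt{(\lambda-\mu)(\lambda+c-b\lambda)}}\ge\frac{\sqrt\mu}\pi\,\frac{d\lambda}{\lambda\sqrt{(\lambda-\mu)(1+\lambda/c)}}.$$
The integrand is nonnegative, so (7) follows. ∎

## Appendix C. The Price on an Interval

### C.1 Proof of the upper bounds in Theorem 3

Since $V_{\rm wc}\le V_{\rm reg}$, it suffices to bound $V_{\rm reg}$. Take a method that is stable at $\mu_1$ and has $r_{\rm reg}(\mu)\ge v\sqrt{2\mu}$ on $[\mu_1,\mu_2]$, with $v>0$. Quadratics are regular, so
$$\liminf_{N\to\infty}\frac1N\log\frac1{|p_N(\lambda)|}\ge v\sqrt{2\min\{\lambda,\mu_2\}}\qquad(\mu_1\le\lambda\le1).$$

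Apply Theorem 2 with $\mu=\mu_1$, $c=\sqrt{\mu_2}$ and $M=\max\{1,W_N(\mu_1)\}$. Stability gives $\log M=o(N)$. Dividing by $N$ and using Fatou's lemma, we get
$$\sqrt2\,v\int_{\mu_1}^1\frac{\sqrt{\min\{\lambda,\mu_2\}}\ d\lambda}{\lambda\sqrt{(\lambda-\mu_1)(1+\lambda/c)}}\le\pi\Big(\sqrt2+4(2\sqrt{\mu_2})^{1/4}\Big). \tag{17}$$

For $a\ge\mu_1$ we have the elementary integrals
$$\int_{\mu_1}^{\mu_2}\frac{d\lambda}{\sqrt{\lambda(\lambda-\mu_1)}}=2\operatorname{arcosh}\sqrt K,\qquad\int_a^\infty\frac{d\lambda}{\lambda\sqrt{\lambda-\mu_1}}=\frac2{\sqrt{\mu_1}}\arcsin\sqrt{\frac{\mu_1}a}.$$
They show that
$$\int_{\mu_1}^\infty\frac{\sqrt{\min\{\lambda,\mu_2\}}}{\lambda\sqrt{\lambda-\mu_1}}\,d\lambda=\pi\Pi(K).$$
Bounding the numerator below by $\sqrt{\mu_1}$ also shows that $\Pi(K)\ge1$.

Put $\delta=\mu_2^{1/6}\le2^{-1/6}$. The range $\lambda>\mu_2^{2/3}$ contributes at most $\pi\delta$ to the last integral. On the remaining range, $\lambda/c\le\delta$. The integral in (17) is therefore at least $\pi\Pi(K)(1-\delta)(1+\delta)^{-1/2}$. This gives $\Pi(K)v\le1+C\mu_2^{1/8}$. ∎

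### C.2 Proof of Lemma 4

Put $\beta=e^{-2\tau}$, $\rho=e^{-r}$ and
$$m=\frac{(1-\rho)(\rho-\beta)}{\rho(\rho+\beta)}=(e^r-1)\tanh\Big(\tau-\frac r2\Big).$$
Then $0<m\le e^\tau r(\tau-r/2)\le\mu$, so (2) holds with this $m$. Write $s_k=s(y_k)$ and $\psi_k=\psi(y_k)$.

**Factoring the recursion.** Substituting $\nabla f(y_k)=mx_{k+1}+s_k$ into (8) gives, for $k\ge1$,
$$(1+m)x_{k+1}-(1+\beta-\beta m)x_k+\beta x_{k-1}=-(s_k+\beta s_{k-1}).$$
The characteristic polynomial of the left side is $(z-1)(z-\beta)+mz(z+\beta)$. By the choice of $m$, one root is $\rho$. The other is
$$\sigma=\frac{\beta}{(1+m)\rho}\le e^{r-2\tau}.$$
Thus $0<\sigma\le\rho$, and $\sigma\le\rho^2$ when $r\le2\tau/3$.

Define $\tilde s_k=s_k/(1+m)$, $v_k=x_{k+1}-\sigma x_k$ and $z_k=\rho v_k-\beta\tilde s_k$. The recursion becomes $z_{k-1}=v_k+\tilde s_k$. Since $\rho\ge\beta$,
$$\|z_k\|^2-\rho^2\|z_{k-1}\|^2=-(\rho+\beta)\big\langle\tilde s_k,\ 2\rho v_k+(\rho-\beta)\tilde s_k\big\rangle\le-\theta\langle s_k,v_k\rangle,$$
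where $\theta=2\rho(\rho+\beta)/(1+m)$.

**The Lyapunov function.** For any $f\in\mathcal F_\mu$, inequality (2) gives
$$\langle s_k,v_k\rangle=(1-\sigma)\langle s_k,x_{k+1}\rangle+\sigma\langle s_k,x_{k+1}-x_k\rangle\ge\psi_k-\sigma\psi_{k-1}.$$
If $f$ is homogeneous, we instead apply (2) with $y=y_k$ and $\tilde y=\sigma y_{k-1}$. Then $\tilde y^+=\sigma x_k$ and $\psi(\tilde y)=\sigma^2\psi_{k-1}$, so
$$\langle s_k,v_k\rangle\ge\psi_k-\sigma^2\psi_{k-1}.$$
Under either hypothesis of the lemma, $\langle s_k,v_k\rangle\ge\psi_k-\rho^2\psi_{k-1}$. Hence
$$\mathcal E_k=\theta\psi_k+\|z_k\|^2\qquad\text{satisfies}\qquad\mathcal E_k\le\rho^2\mathcal E_{k-1}.$$

**Bounding the iterates.** Let $D=\|x_0\|+\|y_0\|$. Since $\rho,\beta\in[e^{-2},1]$ and $m<1$, all constants below are absolute. We have $\mathcal E_0\le CD^2$ and $\psi_k\ge0$, so $\|z_k\|\le C\rho^kD$. For $k\ge1$,
$$(\rho+\beta)v_k=z_k+\beta z_{k-1},\qquad(\rho+\beta)\tilde s_k=\rho z_{k-1}-z_k.$$
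Thus $\|v_k\|+\|s_k\|\le C\rho^kD$, and this also holds directly for $k=0$. The claim follows from $x_{k+1}=\sigma x_k+v_k$ with $\sigma\le\rho$, and from $y_k=(1+m)x_{k+1}+s_k$. ∎

### C.3 Proof of Proposition 5

Normalize $x^*=0$ and $f(0)=0$. Let $\mu\in[\mu_1,\mu_2]$, write $\omega=\omega(\mu)$ and $\Pi=\Pi(K)$, and put
$$r(\tau,\omega)=\tau-\sqrt{(\tau^2-\omega^2)_+}\in(0,\tau].$$
Every value $\tau$ of the schedule satisfies $\tau\le\sqrt{2\mu_2}\le1$. Hence
$$r(2\tau-r)=\min\{\tau^2,\omega^2\}\le2e^{-\tau}\mu.$$
The map $r\mapsto r(2\tau-r)$ increases on $[0,\tau]$. So Lemma 4 applies with exponent $r(\tau,\omega)$ to homogeneous objectives, and with exponent $\frac23r(\tau,\omega)$ to all of $\mathcal F_\mu$.

**The average exponent.** The two branches of (9) meet at $t=\operatorname{arcosh}\sqrt K$. Using $\int_0^t\operatorname{sech}=\arccos(\operatorname{sech}t)$ and $\omega_2=\sqrt K\omega_1$, we find
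$$\int_0^T\tau(t)\,dt=\omega_2\arccos K^{-1/2}+\omega_1\sqrt K\arcsin K^{-1/2}=\frac\pi2\omega_2.$$
Since $\omega\ge\omega_1$, we also have
$$\int_0^T\sqrt{(\tau(t)^2-\omega^2)_+}\,dt=\int_0^\infty\sqrt{(\omega_2^2\operatorname{sech}^2t-\omega^2)_+}\,dt=\frac\pi2(\omega_2-\omega).$$
To check the last equality, note that the integral vanishes at $\omega=\omega_2$. After the substitution $u=\omega\sinh t$, its derivative in $\omega$ is $-\int_0^{a}(a^2-u^2)^{-1/2}du=-\pi/2$, where $a^2=\omega_2^2-\omega^2$.

Subtracting the two identities gives
$$\frac1T\int_0^Tr(\tau(t),\omega)\,dt=\frac{\omega}{\Pi}.$$
By uniform continuity we can choose $J$ so that $\bar r:=\frac1J\sum_{j=1}^Jr(\tau(jT/J),\omega)\ge(1-\varepsilon/2)\omega/\Pi$ for all $\omega\in[\omega_1,\omega_2]$. Then choose $n$ so that $n^{-1}\log(C(n+1))\le\varepsilon\omega_1/(3\Pi)$, with $C$ from Lemma 4.

**One period.** Let $\vartheta=\frac23$ for general $f$ and $\vartheta=1$ for homogeneous $f$. One period multiplies $\|x\|+\|y\|$ by at most
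$$\big(C(n+1)\big)^Je^{-Jn\vartheta\bar r}\le\exp\big(-Jn\,\vartheta(1-\varepsilon)\omega/\Pi\big). \tag{18}$$
Within a period, the iterates are bounded by a constant multiple of the state at its start. The constant does not depend on $f$. This proves the bound on $r_{\rm wc}$, and it shows that the state $(x_k,y_k)$ tends to zero.

Now let $f$ be regular, and let $\bar f$ be as in (4). By induction over the $Jn$ steps, the period maps of $f$ and $\bar f$ differ by $o(\|x\|+\|y\|)$. As the state tends to zero, the contraction factor per period for $f$ has limit superior at most the bound (18) with $\vartheta=1$. This proves the bound on $r_{\rm reg}$. ∎

## Appendix D. Proof of Theorem 6

### D.1 Necessity

Assume (b). Strong convexity gives $W_N(\lambda)^2\le2Ce^{-\varphi(N\sqrt\lambda)}/(\lambda N^2)$. Take $N$ large and put $\mu=2C/N^2\le\frac12$. Then $W_N(\mu)\le1$, and
$$\log\frac1{|p_N(\lambda)|}\ge\tfrac12\varphi(N\sqrt\lambda)\qquad(\mu\le\lambda<1).$$
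Apply Theorem 2 with $M=c=1$. The weight in (7) is at least $\lambda^{-3/2}/\sqrt2$, and the right side is at most $6\pi N$. Substituting $u=N\sqrt\lambda$ gives
$$\int_{\sqrt{2C}}^N\frac{\varphi(u)}{u^2}\,du\le6\sqrt2\pi.$$
Letting $N\to\infty$ proves (a).

### D.2 Sufficiency

**One run of NAG.** Put $A_0=0$ and $z_0=x_0$, and define $a_k>0$ by $a_k^2=A_k+a_k=A_{k+1}$. The method of Nesterov (1983) is
$$y_k=\frac{A_kx_k+a_kz_k}{A_{k+1}},\qquad x_{k+1}=y_k-\nabla f(y_k),\qquad z_{k+1}=z_k-a_k\nabla f(y_k).$$
It has $A_k\ge k^2/4$. For any point $u$, the descent lemma and convexity give
$$A_{k+1}f(x_{k+1})\le A_kf(x_k)+a_kf(u)+a_k\langle\nabla f(y_k),z_k-u\rangle-\tfrac12a_k^2\|\nabla f(y_k)\|^2.$$
Hence $A_k(f(x_k)-f(u))+\frac12\|z_k-u\|^2$ is nonincreasing. We use three consequences.

1. Taking $u=x_0$ gives $f(x_k)\le f(x_0)$.
2. Taking $u=x^*$ gives $f(x_k)-f(x^*)\le2\|x_0-x^*\|^2/k^2$. For $\mu>0$ this is at most $4(f(x_0)-f(x^*))/(\mu k^2)$.
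3. The same choice gives $\|z_k-x^*\|\le\|x_0-x^*\|$. Gradient steps are nonexpansive, so induction gives $\|x_k-x^*\|\le\|x_0-x^*\|$.

**The schedule.** Assume (a). Since $\varphi$ is nondecreasing, we can choose an integer $s\ge6$ with $\sum_{i\ge s}2^{-i}\varphi(2^i)\le1/64$.

Epoch $n=0,1,2,\dots$ begins with one run of length $2^n$. For each $j=0,\dots,n$, it then performs $\lfloor\varphi(2^{j+s})\rfloor$ runs of length $2^{n-j}$. Every run starts from the output of the previous run. Epoch $n$ has at most $2^{n+s-5}$ iterations, so it ends by iteration $2^{n+s-4}$.

**The guarantee.** Let $D=\|x_0-x^*\|$. By facts 1 and 3, every run starts within distance $D$ of $x^*$, and no later $x_k$ has a larger objective value than that starting point.

Suppose first that $N\ge2^{s-4}$, and choose $n$ with $2^{n+s-4}\le N<2^{n+s-3}$. Epoch $n$ is complete at iteration $N$. After its first run, the objective gap is at most $2D^2/4^n\le4^sD^2/N^2$. There are two cases.

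- If $2^n\sqrt\mu\ge4$, choose $j\in\{0,\dots,n\}$ with $4\le2^{n-j}\sqrt\mu<8$. By fact 2, each run of length $2^{n-j}$ multiplies the gap by at most $1/4$. Since $2^{j+s}>N\sqrt\mu$, these runs together multiply it by at most $e^{1-\varphi(N\sqrt\mu)}$.
- If $2^n\sqrt\mu<4$, then $N\sqrt\mu<2^s$, so $1\le e^{\varphi(2^s)}e^{-\varphi(N\sqrt\mu)}$.

Finally, if $N<2^{s-4}$, the gap is at most $D^2/2\le4^sD^2/N^2$, and again $N\sqrt\mu<2^s$. In every case (b) holds with $C=4^se^{1+\varphi(2^s)}$. ∎
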